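\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Learning Optimal Prices for Job Offloading in the MEC System with Any Number of Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-access edge computing (MEC), an access point (AP) can sell priority in its queue so that selfish users offload at socially optimal frequencies. Li, Siew, Quek and Chen showed that the optimal prices of two priority classes can be learnt without knowing the users' utilities. Their nested bisection takes on the order of $\log^2(1/\eps)$ pricing rounds to reach accuracy $\eps$. We show that any number of classes can be learnt as fast as one. As in their model, job sizes have a common exponential distribution, the possible delay weights are known, and users with strictly concave private utilities respond myopically to posted fees and delays. From the class arrival rates, our mechanism finds every optimal full price (fee plus delay cost) to within $\eps$ in $\lceil\log_2(R/\eps)\rceil$ rounds. Here $R$ is computed from a known bound on the optimal load and does not depend on the number of classes. Every posted menu is incentive compatible. If the top class alone can exceed the load bound, no mechanism with the same guarantee uses even one round fewer. When the AP can only count Poisson arrivals, an observation time of $O(\eps^{-2}\log(1/\delta))$ suffices with probability $1-\delta$. This order is optimal, and the constant is again independent of the number of classes. With exact rates, the price error can also be halved in every round in a network of heterogeneous edge servers.
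\end{abstract}

\begin{IEEEkeywords}
Multi-access edge computing, priority pricing, incentive compatibility, learning, query complexity.
\end{IEEEkeywords}

\section{Introduction}

An edge server lets nearby devices run heavy jobs quickly and at little cost in battery. Its capacity is limited, so each offloaded job delays the jobs of other users. Users also differ in how much this delay costs them. An efficient system therefore has to serve the urgent jobs first and to charge each job for the delay that it imposes. Both goals are met by a menu of priority classes with suitable fees.

The right fees depend on the users' utilities, which reflect battery levels and channel conditions unknown to the AP. The AP must find them by trial. Each trial requires a broadcast and a period of measurement, and the system runs at the wrong prices in the meantime. The number of trials is thus the main cost of learning. The classes are coupled through the queue, so one might expect this number to grow with the number of classes. We show that it does not.

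\subsection{Related works and main contributions of this paper}

Mendelson and Whang \cite{MW90} proved that, for known demand, externality pricing in a multi-class M/M/1 priority queue is optimal and incentive compatible. Adaptive pricing rules for queues have been studied in terms of equilibrium and stability \cite{Masuda99}, and simple rules can be unstable or chaotic \cite{Rump98}. The recent work \cite{CHL26} learns prices that depend on the queue length, which is a different control problem.

The closest work is that of Li, Siew, Quek and Chen \cite{LSQC19}, which builds on the single-class framework of \cite{Li18}. We use its model and its learning protocol. Its main result \cite[Theorem 3]{LSQC19} is that, for two classes and one processor, a nested bisection on the posted delays converges to the social optimum. No rate is stated. Since each outer step runs a whole inner bisection, the method takes on the order of $\log^2(1/\eps)$ rounds. Nesting $K$ levels would take on the order of $\log^K(1/\eps)$.

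General methods for learning $K$ prices from demand lose a power of $K$ or of $1/\eps$. Ji, Mehta and Telgarsky \cite{JMT18} reach welfare loss $\eps$ with $O(N^2/\eps^2)$ queries for $N$ buyers with strongly concave utilities. Paes Leme and Wong \cite{PLW17} find Walrasian prices of $K$ indivisible goods with $\widetilde O(K^2)$ queries, and with $\widetilde O(K)$ under gross substitutes. Cutting-plane methods need $\widetilde O(K\log(1/\eps))$ gradient evaluations. The refinement of Dong et al.\ \cite{Dong22} for decomposable objectives still makes $\widetilde O(K\log(1/\eps))$ queries to single components, one after another.

Two ideas from optimization are related to our method. Hochbaum \cite{Hoch01} bisects all coordinates at once when convex functions of single variables are coupled by \emph{linear} penalties on differences; see also \cite{CD09}. Such problems split into independent threshold problems. Our coupling is strictly convex and does not split in this way. Murota, Shioura and Yang \cite{MSY16} bound the length of unit-step auctions by the $\ell_\infty$ distance to equilibrium, using discrete convexity. We also work in the $\ell_\infty$ norm, and our proof uses the classical discrete maximum principle. The new point is that \emph{one} observation of demand is enough to halve this distance. We know of no earlier bound for this pricing problem that is logarithmic in $1/\eps$ and independent of $K$.

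Our contributions are as follows. All of them concern the model of Sections II and III.
\begin{enumerate}
\item \emph{Learning $K$ classes at the cost of one.} For any number of classes and processor cores, and any strictly concave utilities, our mechanism halves its bound on the price error in every round (Theorem \ref{thm:main}). All posted menus are incentive compatible, and one extra round makes them strictly so. Already for $K=2$ this improves $\log^2(1/\eps)$ to $\log(1/\eps)$.
\item \emph{A matching lower bound.} Given a bound on the optimal load that the top class alone can exceed, the smallest worst-case error after $T$ rounds is exactly $2^{-T}R$ (Theorem \ref{thm:lower}).
\item \emph{Learning from job counts.} Given the load bound, Poisson counts give accuracy $\eps$ with probability $1-\delta$ in time $O(\eps^{-2}\log(1/\delta))$, uniformly in $K$. The order is optimal (Theorem \ref{thm:noise}).
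\item \emph{Several servers.} With exact rates, the same halving holds for heterogeneous servers with overlapping coverage (Theorem \ref{thm:net}).
\end{enumerate}

\section{Edge Computing System Model}

\subsection{Job generation model and offloading policy}

There are $N$ users. Each generates jobs as an independent Poisson process of rate $\lambda_a$. User $k$ offloads each job independently with probability $x_k\in[0,1]$, its \emph{offloading frequency}, and runs the other jobs locally.

Each user has a delay weight in a list $c_1>c_2>\dots>c_K>0$. The AP knows the list but not who has which weight. Let $\cN_j$ be the set of users with weight $c_j$. These sets may be empty, so the list may contain every value that a device is able to use. Put $c_{K+1}=0$ and $\Delta_j=c_j-c_{j+1}$. The class rates and their partial sums are
\[
\lambda_j=\lambda_a\sum_{k\in\cN_j}x_k,\qquad \Lambda_j=\lambda_1+\dots+\lambda_j,\qquad \Lambda_0=0 .
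\]

\subsection{Computation model}

The AP has $M\ge1$ identical cores. Service times are independent and exponential with rate $\mu_B$, so the capacity is $C=M\mu_B$. There are $K$ preemptive priority classes, and class 1 is served first. A vector $\lambda\ge0$ is \emph{stable} if $\Lambda_K<C$. The model of \cite{LSQC19} is the case $K=2$, $M=1$.

Let $F(\Lambda)$ be the mean number of jobs in an M/M/$M$ queue with arrival rate $\Lambda\in[0,C)$. For $M=1$ it is $\Lambda/(\mu_B-\Lambda)$. In general $F$ is convex \cite{Grass83}. It is a rational function with a pole at $C$, so it is smooth and strictly convex on $[0,C)$. Its derivative increases from $w_0\triangleq F'(0)=1/\mu_B$ to infinity.

Suppose that the users of $\cN_j$ join class $j$. The first $j$ classes together form an M/M/$M$ queue. By Little's law, the mean delay of class $j$ is $(F(\Lambda_j)-F(\Lambda_{j-1}))/\lambda_j$, that is,
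\begin{equation}\label{eq:D}
D_j(\lambda)=\int_0^1F'(\Lambda_{j-1}+u\lambda_j)\,du .
\end{equation}
We use (\ref{eq:D}) also when $\lambda_j=0$.

\section{Economics Model and Problem Formulations}

User $k$ has a private utility $U_k(x_k)$. In \cite{LSQC19} it is the saving in local delay and energy less the cost of transmission. We assume only that $U_k$ is continuous and strictly concave on $[0,1]$, with the value $U_k(1)=-\infty$ allowed. This is the property of decreasing marginal utility on which the convergence proof of \cite{LSQC19} rests. The profit of $k\in\cN_j$ in class $i$ is $U_k(x_k)-c_jx_kD$, where $D$ is the mean delay of that class.

\underline{\textbf{Social Problem:}} choose a class and a frequency for every user so as to maximize the \emph{welfare}, which is the sum of the profits.

\underline{\textbf{Regulated Selfish Problem:}} the AP posts a \emph{menu} $(p_i,D_i)_{i\le K}$ of fees and delays. A user $k\in\cN_j$ picks a class that minimizes its \emph{full price} $y=p_i+c_jD_i$, and offloads with frequency
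\[
X_k(y)=\arg\max_{0\le x\le1}\{U_k(x)-yx\}.
\]
The function $X_k$ is continuous and nonincreasing. So is the demand $d_j(y)=\lambda_a\sum_{k\in\cN_j}X_k(y)$ of class $j$.

A menu is \emph{incentive compatible} if, for each $j$, class $j$ is a best choice for weight $c_j$. It is \emph{strictly} incentive compatible if that choice is unique. We let an indifferent user take the class meant for it. Theorem \ref{thm:main}(b) removes the need for this convention.

\underline{\textbf{Learning Problem:}} in each \emph{round} the AP posts a menu, the users respond as above, and the AP observes the arrival rate of each class. The goal is to find the optimal menu in few rounds.

As in \cite{LSQC19}, users respond to the posted delays, and they do not try to influence later menus. The AP in \cite{LSQC19} observes the true delays. For a stable queue this is equivalent to observing the rates, since $D_j$ is strictly increasing in $\lambda_j$. A trial menu may overload the server, and the rates can be observed in that case too.

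\section{The Socially Optimal Offloading Mechanism with $K$ Priority Classes}

We first describe the optimal prices. We then give the learning mechanism and prove that its speed is optimal. The last two subsections treat noisy measurements and several servers.

\subsection{Optimal prices under complete information}

The results of this subsection are essentially known. The lemma is the $c\mu$ rule, and the theorem is the pricing principle of \cite{MW90}, which appears for two classes as \cite[Theorems 1 and 2]{LSQC19}. We include proofs in the form that we need.

\begin{lemma}\label{lem:cmu}
For given frequencies with stable $\lambda$, the total delay cost is at least $\lambda_a^{-1}\sum_j\Delta_jF(\Lambda_j)$. Equality holds if the users of $\cN_j$ join class $j$ for every $j$.
\end{lemma}
\begin{IEEEproof}
Let $n_j$ be the mean number of jobs at the AP that belong to $\cN_1\cup\dots\cup\cN_j$. By Little's law, the cost is $\lambda_a^{-1}\sum_j\Delta_jn_j$. These jobs arrive at rate $\Lambda_j$. When $n$ of them are present, they leave at a rate of at most $\mu_B\min\{n,M\}$, with equality if they have priority over all other jobs. Coupling with an M/M/$M$ queue gives $n_j\ge F(\Lambda_j)$, with equality in that case.
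\end{IEEEproof}

The Social Problem is therefore to maximize
\begin{equation}\label{eq:W}
W(x)=\sum_kU_k(x_k)-\frac1{\lambda_a}\sum_j\Delta_jF(\Lambda_j).
\end{equation}
For stable $\lambda$, define the marginal social cost and the fee of class $j$ by
\begin{equation}\label{eq:Phi}
\Phi_j(\lambda)=\sum_{i\ge j}\Delta_iF'(\Lambda_i),\qquad p_j(\lambda)=\Phi_j(\lambda)-c_jD_j(\lambda).
\end{equation}

\begin{theorem}\label{thm:static}
(a) $W$ has a unique maximizer $x^\star$. A vector $x$ with stable rates $\lambda$ equals $x^\star$ if and only if $x_k=X_k(\Phi_j(\lambda))$ for all $j$ and all $k\in\cN_j$.

(b) For every stable $\lambda$, the menu $(p_j(\lambda),D_j(\lambda))_j$ has nonnegative fees and is incentive compatible. It is strictly incentive compatible if all $\lambda_j>0$.
\end{theorem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

Write $\lambda^\star$ and $\Lambda_j^\star$ for the optimal rates, and $\phi^\star=\Phi(\lambda^\star)$ for the optimal full prices.

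\subsection{Learning-based pricing in the optimal number of rounds}

We search over full prices. For $z\in\mathbb R^K$ put $z_{K+1}=0$ and define the slopes
\[
w_j(z)=(z_j-z_{j+1})/\Delta_j,\qquad 1\le j\le K,\qquad w_0(z)=w_0 .
\]
Let $H$ be the inverse of $F'$ on $[w_0,\infty)$, extended by $H(w)=w-w_0$ for $w<w_0$. It is continuous, strictly increasing and less than $C$. Define
\[
Q_j(z)=H(w_j(z)),\qquad q_j(z)=Q_j(z)-Q_{j-1}(z).
\]
Call $z$ \emph{admissible} if $q(z)\ge0$, that is, if $w_0\le w_1(z)\le\dots\le w_K(z)$. Call it \emph{strictly admissible} if all these inequalities are strict. The inequalities are linear in $z$.

By (\ref{eq:Phi}), the maps $q$ and $\Phi$ are mutually inverse between admissible vectors and stable rate vectors. To \emph{post} an admissible $z$ means to post the menu of Theorem \ref{thm:static}(b) for $\lambda=q(z)$. Class $j$ then faces the full price $z_j$ and sends jobs at rate $d_j(z_j)$. At the optimum,
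\begin{equation}\label{eq:clear}
d_j(\phi_j^\star)=q_j(\phi^\star)=\lambda_j^\star\qquad\text{for all }j .
\end{equation}

Thus $q$ plays the role of a supply, and it is known to the AP. Each unknown demand $d_j$ depends on one price only. The supply $q_j$ also depends on the neighboring prices, so the sign of $d_j-q_j$ does not tell whether $z_j$ is too high or too low (see Section V).

Let $\Gamma$ be an antiderivative of $H$ and put $G(z)=\sum_j\Delta_j\Gamma(w_j(z))$. This function is strictly convex and $\nabla G=q$. Suppose that the AP knows that the posted vector $\phi$ is within $r$ of $\phi^\star$ in every coordinate, and that it observes rates $\hat\lambda$. It acts as if demand were fixed at $\hat\lambda$, but it moves each price by at most $r/2$:
\begin{equation}\label{eq:step}
\psi=\arg\min\big\{G(z)-\hat\lambda\cdot z\ :\ \|z-\phi\|_\infty\le r/2\big\}.
\end{equation}
This is a convex program with box constraints, and solving it needs no interaction with the users. The next lemma is the key to all our upper bounds.

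\begin{lemma}\label{lem:half}
Let $\phi$ be admissible, $r>0$ and $\hat\lambda\ge0$, and let $\psi$ be given by (\ref{eq:step}). Then $\psi$ is admissible. Suppose in addition that $\|\phi-\phi^\star\|_\infty\le r$ and that
\begin{equation}\label{eq:eta}
\Big|\sum_{i\le j}\big(\hat\lambda_i-d_i(\phi_i)\big)\Big|\le\eta\qquad\text{for all }j,
\end{equation}
where $\Lambda_K^\star+2\eta<C$ and $F''\le L$ on $[0,\Lambda_K^\star+2\eta]$. Then
\[
\|\psi-\phi^\star\|_\infty\le r/2+2c_1L\eta .
\]
In particular, exact observations give $\|\psi-\phi^\star\|_\infty\le r/2$.
\end{lemma}
\begin{IEEEproof}
The optimality conditions of (\ref{eq:step}) are
\begin{equation}\label{eq:kkt}
\psi_j<\phi_j+r/2\ \Rightarrow\ q_j(\psi)\ge\hat\lambda_j,\qquad
\psi_j>\phi_j-r/2\ \Rightarrow\ q_j(\psi)\le\hat\lambda_j .
\end{equation}

\emph{Admissibility.} If $\psi_j<\phi_j+r/2$, then $q_j(\psi)\ge\hat\lambda_j\ge0$. Otherwise $\psi_i-\phi_i$ attains its maximum over $1\le i\le K+1$ at $i=j$. Then $w_j(\psi)\ge w_j(\phi)$ and $w_{j-1}(\psi)\le w_{j-1}(\phi)$, so $q_j(\psi)\ge q_j(\phi)\ge0$.

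\emph{Error bound.} Put $u=\phi^\star-\psi$, with $u_{K+1}=0$. Put $e_j=\Lambda_j^\star-Q_j(\psi)$, with $e_0=0$. Since $\psi$ is admissible,
\begin{equation}\label{eq:ue}
u_j-u_{j+1}=\Delta_j\big(F'(\Lambda_j^\star)-F'(Q_j(\psi))\big),\qquad 1\le j\le K .
\end{equation}
In particular $e_j$ has the sign of $u_j-u_{j+1}$.

Suppose that $u$ attains its maximum at $m$ and that $u_m>r/2$. Let $n\le K$ be the largest index such that $u_m,\dots,u_n$ all exceed $r/2$. For $m\le i\le n$ we have two facts.
\begin{itemize}
\item $\phi_i^\star>\psi_i+r/2\ge\phi_i$. Hence $\lambda_i^\star\le d_i(\phi_i)$, by (\ref{eq:clear}) and the monotonicity of $d_i$.
\item $\psi_i<\phi_i^\star-r/2\le\phi_i+r/2$. Hence $q_i(\psi)\ge\hat\lambda_i$, by (\ref{eq:kkt}).
\end{itemize}
Also $e_{m-1}\le0$, because $m=1$ or $u_{m-1}\le u_m$. For $m\le j\le n$ it follows from (\ref{eq:eta}) that
\[
e_j=e_{m-1}+\sum_{i=m}^j\big(\lambda_i^\star-q_i(\psi)\big)\le\sum_{i=m}^j\big(d_i(\phi_i)-\hat\lambda_i\big)\le2\eta .
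\]
By (\ref{eq:ue}), $u_j-u_{j+1}\le2L\eta\Delta_j$ for these $j$. Sum over $j$ and use $u_{n+1}\le r/2$ and $\sum_j\Delta_j=c_1$. This gives $u_m\le r/2+2c_1L\eta$.

Now suppose that $u$ attains its minimum at $m$ and that $u_m<-r/2$. Let $n$ be the largest index such that $u_m,\dots,u_n$ are all below $-r/2$. For $m\le i\le n$ we have $\phi_i^\star<\phi_i$ and $\psi_i>\phi_i-r/2$. Hence $\lambda_i^\star\ge d_i(\phi_i)$ and $q_i(\psi)\le\hat\lambda_i$. Since $e_{m-1}\ge0$, we get $e_j\ge-2\eta$ for $m\le j\le n$. So $Q_j(\psi)\le\Lambda_j^\star+2\eta$, and (\ref{eq:ue}) gives $u_j-u_{j+1}\ge-2L\eta\Delta_j$. Summing gives $u_m\ge-r/2-2c_1L\eta$.
\end{IEEEproof}

Algorithm \ref{alg} repeats this step. The damping factors $\theta_t\in[0,1)$ serve only to make the incentives strict.

\begin{algorithm}[h]
\caption{Learning-based pricing for $K$ priority classes}\label{alg}
\begin{algorithmic}[1]
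\State \textbf{Input:} an admissible $\phi^0$, a bound $r_0\ge\|\phi^0-\phi^\star\|_\infty$, and factors $\theta_t$
\For{$t=0,\dots,T-1$}
\State post $\phi^t$ and observe the class rates $\hat\lambda^t$
\State compute $\psi^t$ from (\ref{eq:step}) with $(\phi,r,\hat\lambda)=(\phi^t,r_t,\hat\lambda^t)$
\State $\phi^{t+1}\gets(1-\theta_t)\psi^t+\theta_t\phi^t$
\State $r_{t+1}\gets(1+\theta_t)r_t/2$
\EndFor
\State \textbf{return} $\phi^T$ and its menu
\end{algorithmic}
\end{algorithm}

A \emph{load bound} is a number $\bar\Lambda\in(0,C)$ such that $\Lambda_K^\star\le\bar\Lambda$. Given one, put
\begin{equation}\label{eq:R}
R=\tfrac12c_1\big(F'(\bar\Lambda)-w_0\big),\qquad \bar\phi_j=\tfrac12c_j\big(F'(\bar\Lambda)+w_0\big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $K$, $M$, $N$ and the strictly concave utilities be arbitrary, and let the rates be observed exactly.

(a) Given a load bound, Algorithm \ref{alg} with $\phi^0=\bar\phi$, $r_0=R$ and $\theta_t=0$ posts only incentive-compatible menus, and
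\[
\|\phi^T-\phi^\star\|_\infty\le2^{-T}R\qquad\text{for all }T\ge0 .
\]

(b) Given a load bound, there is a choice of inputs for which every posted menu is strictly incentive compatible and $\|\phi^T-\phi^\star\|_\infty\le2^{1-T}R$.

(c) Without a load bound, at most $1+\log_2(w^\star/w_0)$ preliminary rounds with incentive-compatible menus, followed by $T$ rounds of Algorithm \ref{alg}, give $\|\phi^T-\phi^\star\|_\infty\le2^{1-T}c_1w^\star$. Here $w^\star=F'(\Lambda_K^\star)$.

In each case, as $T\to\infty$, the fees, the posted delays, the true delays, the offloading frequencies and the welfare converge to their socially optimal values.
\end{theorem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\emph{Remark 1:} For $M=1$, formula (\ref{eq:D}) gives the posted delay $\sqrt{w_{j-1}(z)w_j(z)}$. So, for fixed weights, an error $\eps$ in the full prices gives an error $O(\eps)$ in the posted delays and fees. Theorem \ref{thm:main} thus improves on \cite{LSQC19} also under the stopping rule used there.

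\emph{Remark 2:} Suppose that the utilities change between rounds and that $\phi^\star$ moves by at most $\nu$ per round in the $\ell_\infty$ norm. With $\theta_t=0$ and $r_{t+1}=r_t/2+\nu$, Lemma \ref{lem:half} keeps the error in round $t$ below $2\nu+2^{-t}r_0$.

For the next corollary and for Theorem \ref{thm:noise}, put
\[
A=\max\{N\lambda_a,C\},\qquad L=\max\{F''(\Lambda):0\le\Lambda\le(C+\bar\Lambda)/2\}.
\]

\begin{corollary}\label{cor}
Let $\bar\Lambda$ be a load bound and let every $U_k(x)+\sigma x^2/2$ be concave, where $\sigma>0$. Suppose that $\phi$ is posted and that $\|\phi-\phi^\star\|_\infty\le\eps\le\sigma(C-\bar\Lambda)/(2A)$. Then the queue is stable, $|x_k-x_k^\star|\le\eps/\sigma$ for all $k$, and
\[
W(x^\star)-W(x)\le N\Big(\frac1\sigma+\frac{c_1LA}{2\sigma^2}\Big)\eps^2 .
\]
So in Theorem \ref{thm:main}(a) the welfare loss is eventually $O(4^{-T})$, uniformly in $K$.
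\end{corollary}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

The rate in Theorem \ref{thm:main}(a) cannot be improved, even with more feedback and without incentive constraints.

\begin{theorem}\label{thm:lower}
Fix $M$, $\mu_B$, $\lambda_a$, the weights, the sets $\cN_j$ and $\bar\Lambda\in(0,C)$, with $|\cN_1|\lambda_a>\bar\Lambda$. Consider a possibly randomized mechanism that posts $T$ arbitrary menus, observes the class and frequency of every user, and outputs $\hat\phi$. Suppose that $\Pr(\|\hat\phi-\phi^\star\|_\infty\le\eps)\ge\pi$ for all strictly concave utilities with $\Lambda_K^\star\le\bar\Lambda$. Then
\[
\eps\ge\pi\,2^{-T}R .
\]
Hence, for $0<\eps<R$ and every $K$, exactly $\lceil\log_2(R/\eps)\rceil$ rounds are necessary and sufficient to guarantee accuracy $\eps$.
\end{theorem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\subsection{Learning from job counts}

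In practice the AP does not see exact rates. It keeps a menu for a time $\tau$ and counts the jobs of each class. The counts are independent Poisson variables with means $\tau d_j(\phi_j)$. Condition (\ref{eq:eta}) involves only partial sums, and these can be estimated together at a cost that does not depend on $K$.

\begin{theorem}\label{thm:noise}
Let $\bar\Lambda$ be a known load bound and put $\kappa=\max\{16c_1L,\,8R/(C-\bar\Lambda)\}$.

(a) For $0<\eps<R$ and $0<\delta<1$, there is a mechanism that posts $\lceil\log_{4/3}(2R/\eps)\rceil$ strictly incentive-compatible menus, observes only job counts, and finds $\phi^\star$ to within $\eps$ in the $\ell_\infty$ norm with probability at least $1-\delta$. Its total observation time is at most
\[
12A\kappa^2\,\eps^{-2}\ln(4/\delta).
\]

(b) Fix the system parameters, with $\cN_1\ne\emptyset$. There are $\gamma,\eps_0>0$ with the following property. For $\eps<\eps_0$ and $\delta<1/4$, every mechanism that observes arrivals for a fixed total time, and has this accuracy and confidence for all strictly concave utilities with $\Lambda_K^\star\le\bar\Lambda$, needs time at least $\gamma\,\eps^{-2}\ln(1/(4\delta))$.
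\end{theorem}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

\subsection{Several edge servers}

Now let one operator run finitely many servers $v$. Each has its own number of cores and service rate, and hence its own $F_v$, $\Phi_v$, $q_v$ and $G_v$. Each user is at one of finitely many locations $g$, which the operator can see. A job sent from $g$ to $v$ suffers a known extra latency $\ell_{gv}\in[0,\infty]$, and each location has a server with finite latency. The utility $U_k$ does not depend on the server used.

The jobs of location $g$ and class $j$ are split at random among the servers, at rates $f_{gjv}\ge0$. Put $\lambda_{vj}=\sum_gf_{gjv}$ and $\Lambda_{vj}=\sum_{i\le j}\lambda_{vi}$. The Social Problem is to maximize
\begin{equation}\label{eq:Wnet}
\sum_kU_k(x_k)-\frac1{\lambda_a}\Big(\sum_{v,j}\Delta_jF_v(\Lambda_{vj})+\sum_{g,j,v}c_j\ell_{gv}f_{gjv}\Big)
\end{equation}
over the frequencies and the splitting. By strict concavity, the optimal $x^\star$ and server rates $\lambda_v^\star$ are unique. Put $\phi_v^\star=\Phi_v(\lambda_v^\star)$.

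Call $z=(z_{vj})$ admissible if each $z_v$ is, and let each server post its own menu. By Theorem \ref{thm:static}(b), a user of weight $c_j$ at $g$ does best by choosing class $j$ at a cheapest server. Its full price is
\[
y_{gj}(z)=\min_v\,(z_{vj}+c_j\ell_{gv}).
\]
After posting $\phi$, the operator observes the total rate $\hat\lambda_{gj}$ of each location and class. It replaces (\ref{eq:step}) by the convex program
\begin{equation}\label{eq:stepnet}
\psi=\arg\min\Big\{\sum_vG_v(z_v)-\sum_{g,j}\hat\lambda_{gj}\,y_{gj}(z)\ :\ \|z-\phi\|_\infty\le r/2\Big\}.
\end{equation}

\begin{theorem}\label{thm:net}
Let $\phi^0$ be admissible with $\|\phi^0-\phi^\star\|_\infty\le r_0$, and let the rates be observed exactly. Algorithm \ref{alg} with step (\ref{eq:stepnet}) and $\theta_t=0$ posts only admissible vectors and gives $\|\phi^T-\phi^\star\|_\infty\le2^{-T}r_0$, for any numbers of servers, locations and classes. The offloading frequencies converge to $x^\star$.
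\end{theorem}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

Given a load bound for each server, one can start from (\ref{eq:R}) at each server and take $r_0$ to be the largest of the values $R$. The theorem concerns prices and frequencies. Prices alone cannot fix the split between equally cheap servers, so the splitting is left to the operator.

\section{Numerical Examples}

The numbers below are evaluations of our formulas, not simulations. Take $M=1$ and $\mu_B=1$, so that $H(w)=1-w^{-1/2}$ for $w\ge1$.

Let $c_1=0.9$ and $\bar\Lambda=0.9$. Then $R=44.55$. The accuracies $10^{-2}$, $10^{-4}$ and $10^{-6}$ are reached in 13, 19 and 26 rounds, whether there are two classes or a thousand.

The next example shows why the classes cannot be bisected separately. Let $(c_1,c_2)=(0.8,0.4)$ and $\lambda^\star=(0.5,0.25)$, so that $\phi^\star=(8,6.4)$. Suppose that the AP posts $\phi=(10.4,10)$ with $r=4$ and observes $\hat\lambda=(0.4,0.2)$. The supply is $q(\phi)=(0,0.8)$. Class 1 has excess demand, although its price is too high. Step (\ref{eq:step}) lowers both prices and returns $\psi=(82/9,8)$, as one checks from (\ref{eq:kkt}). The new error is $1.6\le r/2$.

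\section{Conclusion}

With exact rates and a load bound, the optimal prices of $K$ priority classes can be learnt in $\lceil\log_2(R/\eps)\rceil$ rounds, and this is the best possible worst-case guarantee when the top class alone can exceed the bound. The independence of $K$ persists under Poisson measurement noise and, with exact rates, in networks of servers.

Three questions remain open. The first is to allow job sizes that differ between classes, where the delay cost no longer has the form (\ref{eq:W}). The second is to handle users who act so as to influence future prices. The third is to find the best rate when no trial menu may overload the server.

\appendices

\section{Proof of Theorem \ref{thm:static}}

(a) $W$ is continuous and strictly concave on the convex set of $x\in[0,1]^N$ with $\Lambda_K<C$. It tends to $-\infty$ as $\Lambda_K\to C$. So it has a unique maximizer.

The cost term of (\ref{eq:W}) is convex and differentiable. Its derivative in $x_k$ is $\Phi_j(\lambda)$ for $k\in\cN_j$. Hence $x$ is optimal if and only if it maximizes the function obtained by linearizing the cost at $x$. The constraint $\Lambda_K<C$ is slack at $x$ and can be dropped from the linearized problem. That problem then separates into $x_k=X_k(\Phi_j(\lambda))$.

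(b) Write $w_j=F'(\Lambda_j)$. Then $w_0\le\dots\le w_K$ and $w_{j-1}\le D_j\le w_j$. The last two inequalities are strict if $\lambda_j>0$. First, $p_j=\sum_{i\ge j}\Delta_i(w_i-D_j)\ge0$. Next, a user of weight $c_j$ pays the full price $\Phi_i+(c_j-c_i)D_i$ in class $i$, and
\begin{align*}
j<i:&\quad \Phi_j-\Phi_i=\sum_{l=j}^{i-1}\Delta_lw_l\le(c_j-c_i)w_{i-1}\le(c_j-c_i)D_i,\\
j>i:&\quad \Phi_i-\Phi_j=\sum_{l=i}^{j-1}\Delta_lw_l\ge(c_i-c_j)w_i\ge(c_i-c_j)D_i .
\end{align*}
In both cases $\Phi_j\le\Phi_i+(c_j-c_i)D_i$, and the inequality is strict if $\lambda_i>0$.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

By Lemma \ref{lem:half} and the convexity of the admissible set, every $\phi^t$ is admissible. So every menu is incentive compatible and $\hat\lambda_j^t=d_j(\phi_j^t)$. If $\|\phi^t-\phi^\star\|_\infty\le r_t$, the lemma with $\eta=0$ gives
\[
\|\phi^{t+1}-\phi^\star\|_\infty\le\|\psi^t-\phi^\star\|_\infty+\theta_t\|\psi^t-\phi^t\|_\infty\le(1+\theta_t)r_t/2=r_{t+1}.
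\]
It remains to choose the inputs.

(a) All slopes of $\bar\phi$ equal $(F'(\bar\Lambda)+w_0)/2$, so $\bar\phi$ is admissible. By (\ref{eq:Phi}), $c_jw_0\le\phi_j^\star\le c_jF'(\bar\Lambda)$. Hence $\|\bar\phi-\phi^\star\|_\infty\le R$, and $r_T=2^{-T}R$.

(b) Add $j\zeta$ to the $j$th slope of $\bar\phi$, with $\zeta>0$ small. This gives a strictly admissible $\phi^0$ within $R/2$ of $\bar\phi$. Take $r_0=3R/2$ and $\theta_t=2^{-t-3}$. Since $\theta_t>0$, every $\phi^t$ is strictly admissible, and Theorem \ref{thm:static}(b) gives strict incentives. Finally, $r_T\le\frac32e^{1/4}2^{-T}R\le2^{1-T}R$.

(c) For $w=2w_0,4w_0,\dots$ post the admissible vector $(c_jw)_j$. Stop when the total observed rate is at most $H(w)$. If $w\ge w^\star$, then $c_jw\ge\phi_j^\star$ for all $j$, so the total rate is at most $\Lambda_K^\star=H(w^\star)\le H(w)$. Thus we stop after at most $1+\log_2(w^\star/w_0)$ rounds, with $w\le2w^\star$.

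We claim that $\phi_1^\star\le c_1w$ at that point. The ratio $\phi_j^\star/c_j$ is a weighted average of $F'(\Lambda_j^\star),\dots,F'(\Lambda_K^\star)$, with weights $\Delta_j,\dots,\Delta_K$. It is therefore nondecreasing in $j$. If $\phi_1^\star>c_1w$, then $\phi_j^\star>c_jw$ for all $j$, and so $\Lambda_K^\star\le\sum_jd_j(c_jw)\le H(w)$. This gives $w^\star\le w$ and $\phi_1^\star\le c_1w^\star\le c_1w$, a contradiction.

Both $\phi^\star$ and $\phi^0=(c_jw)_j$ thus lie in $[0,c_1w]^K$. Take $r_0=c_1w\le2c_1w^\star$ and $\theta_t=0$.

\emph{Convergence.} In all cases $\phi^T\to\phi^\star$. The maps $q$, $D_j$, $p_j$ and $X_k$ are continuous. So the posted menus converge to the optimal menu, and the frequencies converge to $x^\star$. The true rates then converge to the stable vector $\lambda^\star$, and the true delays and the welfare converge as well.

\emph{Corollary \ref{cor}.} Each $X_k$ is $(1/\sigma)$-Lipschitz. Hence $|x_k-x_k^\star|\le\eps/\sigma$ and $|\Lambda_j-\Lambda_j^\star|\le A\eps/\sigma\le(C-\bar\Lambda)/2$. By (\ref{eq:W}) and (\ref{eq:Phi}),
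\begin{align*}
W(x^\star)-W(x)={}&\sum_j\sum_{k\in\cN_j}\big[U_k(x_k^\star)-U_k(x_k)-\phi_j^\star(x_k^\star-x_k)\big]\\
&+\frac1{\lambda_a}\sum_j\Delta_j\big[F(\Lambda_j)-F(\Lambda_j^\star)-F'(\Lambda_j^\star)(\Lambda_j-\Lambda_j^\star)\big].
\end{align*}
Since $x_k=X_k(\phi_j)$, each bracket in the first line is at most $(\phi_j-\phi_j^\star)(x_k^\star-x_k)\le\eps^2/\sigma$. Each bracket in the second line is at most $\frac L2(N\lambda_a\eps/\sigma)^2$. Summing, with $\sum_j\Delta_j=c_1$ and $N\lambda_a\le A$, gives the bound.

\section{Proof of Theorem \ref{thm:lower}}

The proof is the usual counting argument for bisection. Give every user outside $\cN_1$ a fixed strictly concave utility with $U_k'(0)<c_Kw_0$. These users do not offload at the optimum, because $\phi_j^\star\ge c_Kw_0$.

Let $\zeta>0$, and let $a$ be uniform on the interval $(c_1w_0,\,c_1F'(\bar\Lambda))$, which has length $2R$. Give every user in $\cN_1$ the utility $ax-\zeta x^2/2$, and put $A_1=|\cN_1|\lambda_a$. The equation $a-\zeta x=c_1F'(A_1x)$ has a root with $0<x<\bar\Lambda/A_1<1$. By Theorem \ref{thm:static}(a), this root is the optimal frequency. So $\Lambda_K^\star<\bar\Lambda$ and $\phi_1^\star\in[a-\zeta,a]$.

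Fix the random seed of the mechanism. A menu determines the class choices and the responses of the users outside $\cN_1$, regardless of $a$. It also determines the full price $y$ faced by $\cN_1$. These users choose frequency $0$ if $a\le y$, and frequency $1$ if $a\ge y+\zeta$.

Consider the binary tree of the runs in which only these two responses occur. It has at most $2^T-1$ inner nodes and $2^T$ leaves. The true run follows this tree unless $a\in(y,y+\zeta)$ for the price $y$ of some inner node. The output at a leaf is accurate only if $a\in[\hat\phi_1-\eps,\hat\phi_1+\eps+\zeta]$. So the set of $a$ for which the mechanism succeeds has measure at most
\[
(2^T-1)\zeta+2^T(2\eps+\zeta)\le2^{T+1}(\eps+\zeta).
\]
Averaging over the seed gives $\pi\le2^T(\eps+\zeta)/R$. Let $\zeta\to0$. The last statement of the theorem follows from the case $\pi=1$ and Theorem \ref{thm:main}(a).

\section{Proof of Theorem \ref{thm:noise}}

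(a) Start from the strictly admissible $\phi^0$ of Appendix B(b), with $r_0=2R$. Run Algorithm \ref{alg} with $\theta_t=1/4$, but replace line 6 by $r_{t+1}\gets3r_t/4$. Put
\[
T=\lceil\log_{4/3}(2R/\eps)\rceil,\quad \eta_t=r_t/\kappa,\quad \delta_t=2^{t-T}\delta,\quad \tau_t=3A\eta_t^{-2}\ln(2/\delta_t).
\]
In round $t$, observe for time $\tau_t$ and let $\hat\lambda^t$ be the counts divided by $\tau_t$. Whatever the counts are, every $\phi^t$ is strictly admissible. The choice of $\kappa$ gives $\eta_t\le(C-\bar\Lambda)/4$ and $2c_1L\eta_t\le r_t/8$.

Condition on the past and put $S_j=\tau_t\sum_{i\le j}(\hat\lambda_i^t-d_i(\phi_i^t))$. This is a martingale in $j$, and the total arrival rate is at most $A$. For $0\le\beta\le1$ we have $e^{\pm\beta}-1\mp\beta\le\frac34\beta^2$. So Doob's inequality for $e^{\pm\beta S_j}$ gives
\[
\Pr\big(\max_j|S_j|>\tau_t\eta_t\big)\le2\exp\big(-\beta\tau_t\eta_t+\tfrac34\beta^2\tau_tA\big).
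\]
For $\beta=2\eta_t/(3A)\le1$, the right side is $2\exp(-\tau_t\eta_t^2/(3A))=\delta_t$.

Thus, with probability at least $1-\delta$, condition (\ref{eq:eta}) holds with $\eta=\eta_t$ in every round. On this event Lemma \ref{lem:half} gives, by induction,
\[
\|\phi^{t+1}-\phi^\star\|_\infty\le\frac{r_t}2+\frac{r_t}8+\frac14\cdot\frac{r_t}2=r_{t+1}.
\]
Also $r_T\le\eps$. With $n=T-1-t$ we have $r_t>(4/3)^n\eps$. Therefore
\[
\sum_t\tau_t\le\frac{3A\kappa^2}{\eps^2}\sum_{n\ge0}\Big(\frac9{16}\Big)^n\Big(\ln\frac4\delta+n\ln2\Big)
=\frac{3A\kappa^2}{\eps^2}\Big(\frac{16}7\ln\frac4\delta+\frac{144}{49}\ln2\Big).
\]
Since $\ln2\le\frac12\ln(4/\delta)$, this is at most $12A\kappa^2\eps^{-2}\ln(4/\delta)$.

(b) We use a standard two-point argument. Treat the users outside $\cN_1$ as in Appendix C, and again put $A_1=|\cN_1|\lambda_a$. Give the users in $\cN_1$ the utility $2a\sqrt x$. Their response is $\min\{1,(a/y)^2\}$ for $y>0$, and $1$ for $y\le0$. For $0<\Lambda<\min\{A_1,\bar\Lambda\}$, the choice $a=c_1F'(\Lambda)\sqrt{\Lambda/A_1}$ gives optimal load $\Lambda$ and $\phi_1^\star=c_1F'(\Lambda)$.

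Fix such a $\Lambda$ with $F''(\Lambda)>0$. For small $\eps$, there is a load $\Lambda'=\Lambda+O(\eps)$ in the same range for which $\phi_1^\star$ is larger by $3\eps$. The two parameters satisfy $a'/a=1+O(\eps)$. So under every menu, the arrival rates of a user in the two instances have ratio $1+O(\eps)$, uniformly in $y$.

The Kullback--Leibler divergence between Poisson processes of rates $b$ and $b'$ is at most $(b-b')^2/b'$ per unit time. By the chain rule, the divergence between the two laws $P,P'$ of the whole history over time $\tau$ is $O(\tau\eps^2)$. The Bretagnolle--Huber inequality \cite{BH79} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. An estimate with error at most $\eps$ tells the two instances apart. Hence $2\delta\ge\frac12e^{-O(\tau\eps^2)}$, which is the claim.

\section{Proof of Theorem \ref{thm:net}}

Let $(x^\star,f^\star)$ be optimal for (\ref{eq:Wnet}), and put $\lambda_{gj}^\star=\sum_vf_{gjv}^\star$. Linearizing the cost as in Appendix A shows two things. The flow $f^\star$ uses only servers that are cheapest at $\phi^\star$. A user of weight $c_j$ at $g$ has $x_k^\star=X_k(y_{gj}(\phi^\star))$. Also $q_{vj}(\phi^\star)=\sum_gf_{gjv}^\star$ by the definition of $\phi^\star$.

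It suffices to analyze one step. Let $\phi$ be admissible with $\|\phi-\phi^\star\|_\infty\le r$, and let $\psi$ solve (\ref{eq:stepnet}). Each $-y_{gj}$ is a maximum of affine functions. The subgradient condition for $\psi$ therefore gives a flow $f\ge0$ with $\sum_vf_{gjv}=\hat\lambda_{gj}$ that uses only servers that are cheapest at $\psi$, and such that (\ref{eq:kkt}) holds at each server $v$ with the rates $b_{vj}=\sum_gf_{gjv}$ in place of $\hat\lambda_j$. So each $\psi_v$ is admissible, by the first part of the proof of Lemma \ref{lem:half}.

Put $u=\phi^\star-\psi$, and define $e_{vj}$ at each server as in Lemma \ref{lem:half}. Note that $|y_{gj}(\psi)-y_{gj}(\phi)|\le r/2$. We show that $\|u\|_\infty\le r/2$.

\emph{Case 1: $h=\max u>r/2$.} Let $S$ be the set of pairs $(v,j)$ with $u_{vj}=h$. Split $S$ into maximal runs $(v,m),\dots,(v,n)$ of consecutive classes. By (\ref{eq:ue}), each run has $e_{vn}>0\ge e_{v,m-1}$. Summing $e_{vn}-e_{v,m-1}$ over the runs gives
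\begin{equation}\label{eq:strict}
\sum_Sq_{vj}(\phi^\star)>\sum_Sq_{vj}(\psi).
\end{equation}
On $S$ we have $\psi_{vj}<\phi_{vj}+r/2$, and so $q_{vj}(\psi)\ge b_{vj}$.

Let $B$ be the set of pairs $(g,j)$ such that $f_{gjv}^\star>0$ for some $(v,j)\in S$. For such a pair,
\[
y_{gj}(\phi^\star)=\psi_{vj}+h+c_j\ell_{gv}\ge y_{gj}(\psi)+h>y_{gj}(\phi).
\]
Hence $\lambda_{gj}^\star\le\hat\lambda_{gj}$. If $v'$ is cheapest for $(g,j)$ at $\psi$, then $y_{gj}(\phi^\star)\le y_{gj}(\psi)+u_{v'j}$. This forces $u_{v'j}\ge h$, so $(v',j)\in S$. Thus $f$ sends all the demand of $B$ into $S$, and
\[
\sum_Sq_{vj}(\phi^\star)\le\sum_B\lambda_{gj}^\star\le\sum_B\hat\lambda_{gj}\le\sum_Sb_{vj}\le\sum_Sq_{vj}(\psi).
\]
This contradicts (\ref{eq:strict}).

\emph{Case 2: $h=\min u<-r/2$.} Define $S$ as before. Now each run has $e_{vn}<0\le e_{v,m-1}$, so (\ref{eq:strict}) holds with the strict inequality reversed. On $S$ we have $\psi_{vj}>\phi_{vj}-r/2$, and so $q_{vj}(\psi)\le b_{vj}$.

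Let $B$ be the set of pairs $(g,j)$ such that $f_{gjv}>0$ for some $(v,j)\in S$. For such a pair, $y_{gj}(\phi^\star)\le y_{gj}(\psi)+h<y_{gj}(\phi)$. Hence $\lambda_{gj}^\star\ge\hat\lambda_{gj}$. If $v'$ is cheapest for $(g,j)$ at $\phi^\star$, then $u_{v'j}\le y_{gj}(\phi^\star)-y_{gj}(\psi)\le h$, so $(v',j)\in S$. Thus $f^\star$ sends all the demand of $B$ into $S$, and
\[
\sum_Sq_{vj}(\psi)\le\sum_Sb_{vj}\le\sum_B\hat\lambda_{gj}\le\sum_B\lambda_{gj}^\star\le\sum_Sq_{vj}(\phi^\star).
\]
This is again a contradiction.

So $\|\psi-\phi^\star\|_\infty\le r/2$, and induction gives the error bound. The frequencies converge because $y_{gj}$ and $X_k$ are continuous.

\end{document}
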